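\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\Val}{\textnormal{\textsc{Val}}}

\title{Optimal Mechanisms for Nine I.I.D.\ Goods Can Be Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every $n\geq 9$ we construct a finite mixture of point masses and uniform distributions, with rational parameters, for which the problem of selling $n$ i.i.d.\ goods to an additive buyer has optimal mechanisms but no computable one. The optimal revenue is a rational number, yet no algorithm can approximate, to a requested accuracy, the buyer's utility under any optimal mechanism. For the same class of distributions and every fixed $n\geq 9$, it is undecidable whether full bundling is optimal, and whether lotteries increase revenue. The proof designs the distribution together with a dual solution, so that exact complementarity forces the convex utility function to solve a prescribed system of functional equations. Our distributions have atoms and are not regular.
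\end{abstract}

\section{Introduction}

We study a monopolist who sells $n$ goods to a single additive buyer, whose values are drawn i.i.d.\ from a distribution over an interval $[c,c+1]$. The seller may use arbitrary lotteries. For two uniformly distributed goods the optimal mechanism was found by Manelli and Vincent~\cite{MV} when $c=0$ and by Pavlov~\cite{Pav} in general. Giannakopoulos~\cite{Gia} gave a short proof for $c=0$ and $c\geq0.092$ by writing down both the primal and the dual solution in closed form. He also showed that for some intermediate values of $c$ the convexity of the buyer's utility cannot be dropped. For $c=0$, the optimal mechanism for uniform goods was determined for $n\leq 6$ in~\cite{GK}, and recently for all $n$ by Basford and Condorelli~\cite{BC}. Daskalakis, Deckelbaum and Tzamos~\cite{DDT17} proved strong duality for sufficiently smooth densities, and used it to characterize when full bundling is optimal.

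One may hope that, as long as the distribution is assembled from uniform pieces, an explicit solution is always there to be found. Here we show that this is false. Call a distribution \emph{elementary} if it is a finite mixture, with rational weights, of point masses at rational points and uniform distributions over intervals with rational endpoints. Throughout, we fix $n\geq9$ and $c=(10n)^{n-1}$.

\begin{theorem}\label{th:main}
Let $S_0,S_1\subseteq\N$ be disjoint recursively enumerable sets. There are an elementary distribution $F$ over $[c,c+1]$ and a computable sequence of functionals $\Theta_i(u)$, each a finite rational linear combination of values of $u$ at rational points of the support of $F^n$, with the following property. For $n$ goods i.i.d.\ from $F$, the optimal revenue is rational and is attained, and the utility function $u$ of every optimal mechanism satisfies
\[
\Theta_i(u)=0\quad\text{for all }i\in S_0,\qquad\qquad \Theta_i(u)=1\quad\text{for all }i\in S_1 .
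\]
\end{theorem}

For example, there is a single instance in which every optimal mechanism tells the provable sentences of Peano arithmetic from the refutable ones.

\begin{corollary}\label{cor:main}
There is an elementary $F$ over $[c,c+1]$ for which no optimal mechanism for $n$ i.i.d.\ goods has computable allocations and payments at rational types. Moreover, there is no computable rational function $(k,x)\mapsto u_k(x)$ such that each $u_k$ is within $2^{-k}$, at all rational types $x$, of the utility function of some optimal mechanism, even if that mechanism may depend on $k$.
\end{corollary}

\begin{proof}
Take disjoint recursively enumerable $S_0,S_1$ that no decidable set separates (Kleene; see~\cite{Rog}). Given $i$, choose $k$ so that errors of $2^{-k}$ change $\Theta_i$ by less than $1/2$. Testing $\Theta_i(u_k)>1/2$ would separate the two sets. The first claim follows, since allocations and payments determine utilities.
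\end{proof}

The same construction also settles the problem of recognizing when the simplest mechanism is optimal.

\begin{theorem}\label{th:bundle}
There is an algorithm that turns an integer polynomial $P$ into an elementary distribution over $[c,c+1]$ with the following property. For $n$ i.i.d.\ goods, selling the full bundle at price $nc+1$ is optimal among deterministic mechanisms, and it is optimal among all mechanisms if and only if $P$ has no zero in the natural numbers.
\end{theorem}

By the negative solution of Hilbert's tenth problem~\cite{Mat}, the elementary distributions for which full bundling is optimal do not form a recursively enumerable set. The same holds for those with a deterministic optimal mechanism. So \emph{every sound family of finite, mechanically checkable certificates misses some instance in which full bundling is optimal.}

Earlier negative results are of a different kind. An optimal menu can be infinite already for two goods~\cite{DDT17}, but the example there is explicitly described. Optimal mechanism design is $\#$P-hard for independent goods~\cite{DDT14}, also among deterministic mechanisms~\cite{CMPY}, and Liu, Liu and Wang~\cite{LLW} recently proved $\#$P-hardness for i.i.d.\ goods. In those instances the number of goods grows and the support is finite, so a linear program still finds an optimal mechanism. Uncomputable maximizers of specially constructed computable functions go back to Specker~\cite{Spe}; here the objective is expected revenue and the data are finitely many rationals. Our results do not affect approximation of the \emph{revenue}, which can be done by discretization~\cite{DW}. They also leave open the cases of $n\leq8$ and of atomless or regular distributions.

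Our method starts from the dual solution and fits the distribution to it. We place types on short segments, so that binding incentive constraints force the restriction of the utility to one segment to be a rescaled copy, or an average, of its restrictions to others. Such equations can evaluate a polynomial at all integer points, one point on each of infinitely many subintervals. Several ingredients are borrowed. The dual is a weighting of incentive constraints, as in~\cite{CDW}. Perturbing a two-point distribution by rare values near $c+1/n$ is also the starting point of~\cite{LLW}. Coding undecidable problems by matrix products is classical for probabilistic automata (see~\cite{Rot}), and we keep our gadgets apart using the faces of cyclic polytopes~\cite{Gal}.

\section{Primal-Dual Formulation}

A \emph{type} is a point of the support of $F^n$. We write $|x|=\sum_i x_i$, $\one=(1,\dots,1)$, and $e_i$ for the unit vectors. A mechanism measurably assigns to every type $x$ an allocation $q(x)\in[0,1]^n$ and a payment $s(x)$. We identify this pair with the affine function $y\mapsto q(x)\cdot y-s(x)$, the \emph{option} of $x$. The utility $u(x)=q(x)\cdot x-s(x)$ must be nonnegative, and every option must lie below $u$ on all types. The revenue is $\mathbb E[s(x)]$.

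Averaging a mechanism over the permutations of the goods preserves these constraints and the revenue, and replaces $u(x)$ by its average over the permutations of $x$. So it is enough to prove upper bounds for symmetric mechanisms. Almost all our dual constraints are instances of the following inequality.

\begin{lemma}\label{lem:basic}
Let $\alpha$ be the option of a type $x$. Let $y=\sum_j\theta_jx_j$, where the $x_j$ are types and $\theta_j>0$, and put $h=1-\sum_j\theta_j$. Then
\[
h\,s(x)+\alpha(y)\leq\sum_j\theta_ju(x_j),
\]
with equality if and only if $\alpha(x_j)=u(x_j)$ for all $j$.
\end{lemma}

\begin{proof}
We have $\alpha(y)=\sum_j\theta_j\alpha(x_j)+h\alpha(0)$ and $\alpha(0)=-s(x)$.
\end{proof}

If $x(\tau)$ is an affinely parametrized segment of types, then $U(\tau)=u(x(\tau))$ is convex and Lipschitz. For almost every $\tau$, the option of $x(\tau)$ takes the value $U(\tau)+(\tau'-\tau)U'(\tau)$ at $x(\tau')$, for every real $\tau'$.

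\subsection{Systems of Convex Functions}

For an interval $I=[a,a']$ with rational $a<a'$, put $I(\tau)=a+|I|\tau$. The \emph{zoom} of a function $\phi$ into $I$ is
\[
\phi^I(\tau)=\phi(I(\tau))/|I|,\qquad \tau\in[0,1].
\]
Zooming preserves slopes and convexity. A \emph{system} has finitely many unknown convex Lipschitz functions on $[0,1]$, and finitely many requirements of the form ``$\cE_j$ is affine''. Here $\cE_j$ is a rational linear combination of zooms of the unknowns into subintervals of $[0,1]$. We write $\cE_j=\cE_j^+-\cE_j^-$ according to the signs of the coefficients, and scale so that the coefficients of $\cE_j^\pm$ sum to $1-\zeta_j^\pm$ with $\zeta_j^\pm\in(0,1]$.

We need a normal form. A \emph{circuit} has a finite set $V\subseteq\mathbb Z$ of variables. Each $k\in V$ has a \emph{colour} $i(k)\in\{1,2,3\}$ and a rational \emph{offset} $o_k>0$. There are finitely many \emph{gates} $R$, each an equation $E_R=\tilde E_R$ on $[0,1]$ of one of the forms
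\[
\phi_k=\phi_j^I\quad(I\subseteq[0,1]),\qquad\qquad \phi_k=\omega\phi_j+(1-\omega)\phi_{j'}\quad(\omega\in\mathbb Q\cap(0,1)).
\]
We require the following.
\begin{itemize}
\item The variables of a gate have distinct colours.
\item The functions $\phi_k(\tau)=\tau+o_k$ satisfy all gates.
\item The gates have distinct \emph{labels}. The label of a gate is a set of three integers, two of them consecutive, whose intersection with $V$ is the set of variables of the gate.
\end{itemize}
A \emph{solution} of the circuit is a tuple of convex Lipschitz functions $\phi_k\leq0$ on $[-o_k,1]$, affine on $[-o_k,0]$ and zero at $-o_k$, that satisfies all gates.

\begin{lemma}\label{lem:circuit}
From a system one can compute a circuit whose variables include the unknowns, with colour $3$ and offset $1$, and two variables $\chi_j^\pm$ for each requirement, such that:
\begin{enumerate}
\item[(a)] There are disjoint sets of gates $\mathcal R_j$ and constants $|c_R|\leq1$ with, for arbitrary functions,
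\[
\cE_j+\zeta_j^+\chi_j^+-\zeta_j^-\chi_j^-=\sum_{R\in\mathcal R_j}c_R(E_R-\tilde E_R).
\]
\item[(b)] Every solution of the system, after a large integer is subtracted from all unknowns, extends to a solution of the circuit that is negative on $[0,1]$ and has all $\chi_j^\pm$ affine there.
\end{enumerate}
The circuit may also include any finite list of zooms of unknowns as further variables, each defined by a gate.
\end{lemma}

\begin{proof}
Both $\cE_j^++\zeta_j^+\chi_j^+$ and $\cE_j^-+\zeta_j^-\chi_j^-$ are convex combinations of zooms. Splitting a term if necessary, each has at least two terms. Compute each by successive averages $\phi_k=\omega\phi_i^I+(1-\omega)\phi_{i'}^{I'}$, using a new variable for every partial result, and let the two computations share their last variable. Partial results are reused only with the interval $[0,1]$. Give all variables so far colour $3$ and negative indices. Then replace the $t$-th average by the gates
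\[
\phi_{4t+1}=\phi_i^I,\qquad \phi_{4t+2}=\phi_{i'}^{I'},\qquad \phi_k=\omega\phi_{4t+1}+(1-\omega)\phi_{4t+2}.
\]
The two new variables have colours $1$ and $2$, and the labels are $\{4t,4t+1,i\}$, $\{4t+2,4t+3,i'\}$ and $\{4t+1,4t+2,k\}$. Each further variable gets its own $t$ and only the first gate. Telescoping gives (a).

For (b), subtract $C_0$ from the unknowns, put $\chi_j^+=-C_1$ and $\chi_j^-=(\cE_j+\zeta_j^+\chi_j^+)/\zeta_j^-$, and define the other variables by their gates. The slopes do not depend on $C_0,C_1$, while all values become as negative as we like when first $C_0$ and then $C_1$ is taken large. Joining $(-o_k,0)$ to $(0,\phi_k(0))$ by a line then preserves convexity. The offsets are obtained by the same recipe, starting from unknowns $\tau+1$ and $\chi_j^+=\tau+C_1$. Every variable gets slope $1$, and a positive intercept when $C_1$ is large.
\end{proof}

Call a function on $[0,1]$ \emph{balanced} if it is orthogonal to all affine functions. An \emph{objective} is a functional $L(\phi)=\sum_k\int_0^1L_k\phi_k$, where the $L_k$ are balanced step functions with rational values and breakpoints. A \emph{pin} is a pair $(k,\nu)$ with $k\in V$ and rational $\nu<0$; it stands for the condition $\phi_k(0)=\nu$.

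\section{The Distribution}\label{sec:dist}

Fix a circuit, an objective $L$ and a finite, possibly empty, set of pins. Put $\iota=1$ if there are pins and $\iota=0$ otherwise. All choices in this section are rational.

\subsection{Tests}

For a large integer $K$ we can write, identically in $\phi$,
\begin{equation}\label{eq:taps}
L(\phi)=\sum_{\text{gates}}\int_0^1(E_R+\tilde E_R)+\sum_{\text{taps}}\lambda_R\int_0^1E_R-2\sum_{\text{pins }(k,\nu)}\int_{-o_k}^0\phi_k-2K\sum_{k\in V}\int_{-o_k}^1\phi_k .
\end{equation}
Here each of finitely many \emph{taps} $R$ consists of a weight $\lambda_R>0$ and a zoom $E_R=\phi_k^I$ with $I\subseteq[-o_k,1]$. Indeed, once the other terms are moved to the left, each $\phi_k$ is integrated against a positive step function, and $\int_0^1\phi^I=|I|^{-2}\int_I\phi$.

Gates, taps and pins are called \emph{tests}. A gate has two \emph{sides} $E_R,\tilde E_R$, a tap has the side $E_R$, and a pin on $k$ has the side $\phi_k$. Every side has the form $E=\sum_k\omega_k\phi_k^{I_k}$ with $\sum_k\omega_k=1$. For it we put $w_k=\omega_k/|I_k|$ and $W_E=\sum_kw_k$. A tap or pin on $k$ gets a label $\{j,j+1,k\}$ with previously unused $j,j+1$.

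To a test with label $\{j,j+1,k\}$ attach the polynomial $Q_R(X)=(X-j)(X-j-1)(X-k)^2$. It is nonnegative on $\mathbb Z$ and vanishes exactly on the label. To a variable $k$ attach $Q_k(X)=(X-k)^2$. Let $\mathcal Q$ be the set of all these polynomials, viewed also as coefficient vectors in $\R^5$.

For each test choose $\xi_R=(1,\xi_{R,1},\dots,\xi_{R,4})$ outside the span of the three vectors $(1,t,\dots,t^4)$ with $t$ in its label, such that
\[
Q_R\cdot\xi_R=0,\qquad Q\cdot\xi_R>0\quad\text{for all }Q\in\mathcal Q\setminus\{Q_R\}.
\]
The average of the three vectors satisfies the displayed conditions, and it can be perturbed within the four-dimensional space $Q_R^\perp$. Then choose $\theta>0$ so small that, for all sides $E$ of all tests $R$,
\begin{equation}\label{eq:theta}
\theta W_E<\tfrac12,\qquad Q\cdot\xi_R>\theta\sum_kw_kQ(k)\quad\text{for all }Q\in\mathcal Q\setminus\{Q_R\}.
\end{equation}

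\subsection{Cells}

Put $p=nc+1$, $\beta=1/(10n)$ and $\gamma=1/(20n^2)$. Consider selections of $n$ numbers, with repetition, from the list
\begin{equation}\label{eq:list}
0,\quad \gamma,\quad 1/n,\quad 1-(n-1)\gamma,\quad 1,\quad y_1^*,\dots,y_n^*.
\end{equation}
We choose $\frac1{2n}<y_1^*<\dots<y_n^*<\frac2n$ with sum $1$ so that the only selections with sum $1$ are, up to order,
\begin{equation}\label{eq:select}
(1,0,\dots,0),\qquad(1-(n-1)\gamma,\gamma,\dots,\gamma),\qquad(1/n,\dots,1/n),\qquad y^*.
\end{equation}
For selections from the first five numbers this follows by reducing modulo $1/n$, as the fourth number can occur at most once and $n\gamma<1/n$. Any other selection, except $y^*$ itself, has a sum that is a nonconstant function of $y^*$ on the simplex. So we only have to avoid finitely many hyperplanes.

Let $x^*=c\one+y^*$ and $d=\one-ne_4$. The entries of $d$ sum to zero, but no nonempty proper subset of them does. Choose a strictly increasing vector $v$ with $\sum_i|v_i|\leq\frac14$ whose mean is $v_4$, so that $v\cdot d=0$. For $j=1,\dots,4$ let $f_j$ be $e_{5+j}$ plus the combination of $e_1,e_2$ that makes $\one\cdot f_j=v\cdot f_j=0$. The nine vectors
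\begin{equation}\label{eq:nine}
e_1,\ e_2,\ e_3,\ d,\ x^*,\ f_1,\ f_2,\ f_3,\ f_4
\end{equation}
are linearly independent: look first at coordinates $4$ and $5$, then at $6,\dots,9$. This is where we use $n\geq9$.

We will define one \emph{cell} for each variable, one for each test, and two for each of the \emph{sites} introduced below. A cell is a point or an axis-parallel segment. Fix $\eta_0>0$ so small that moving every occurrence of each $y_i^*$ by at most $n\eta_0$ preserves the strict inequalities on $y^*$, and gives no selection outside \eqref{eq:select} the sum $1$. Each cell $X$ gets a \emph{tag} $\eta_X$. Variables and tests get tags in $(-\eta_0/4,\eta_0/4)$, and the two cells of a site get tags in $(-\eta_0,-0.8\eta_0)$ and $(0.8\eta_0,\eta_0)$ respectively. We choose the tags so that
\begin{equation}\label{eq:tags}
\sum_{i=1}^n\eta_{X_i}d_i=0\quad\Longrightarrow\quad X_1=\dots=X_n .
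\end{equation}
This can be done greedily, since by the property of $d$ each new tag has to avoid only finitely many values.

Two parameters remain: a small $\mu>0$, with $\Delta=\mu^n$, and $\eps\in(0,\Delta^3]$. The distribution will depend on $\eps$ only through the pins. All $O(\cdot)$ estimates are for $\mu\to0$, uniformly in $\eps$. Let $x^\circ$ be the midpoint of $x^*$ and $(c+\frac1n)\one$, and define the affine functions
\[
b(x)=|x|-p+3\Delta,\qquad m(x)=\tfrac12b(x)+\Delta\,v\cdot(x-x^\circ),\qquad D=m-b .
\]
As options, $b$ is the full bundle at price $p-3\Delta$ and $m$ is a lottery. All three functions are constant along $d$ and the $f_j$, and $D(0)=p/2+O(\Delta)$. By Chebyshev's sum inequality, $\delta=v\cdot(x^*-x^\circ)$ lies in $(0,\frac14]$. For $i\leq3$ let $\hat e_i$ be the (negative) multiple of $e_i$ along which $D$ increases by $\Delta^2$.

\paragraph{Variables.} The cell of a variable $k$ is the segment
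\[
x_k(\tau)=x^*+\eta_kd+\Delta^2\sum_{j=1}^4k^jf_j+(t_k+\tau)\hat e_{i(k)},\qquad-o_k\leq\tau\leq1,
\]
where the constant $t_k$ is determined by $D(x_k(\tau))=\Delta^2(\tau+o_k)$. Its site $a_k$ is defined by
\begin{equation}\label{eq:sitev}
x_k(1)=(1-h_k)a_k,\qquad h_k=D(x_k(1))/D(0).
\end{equation}

\paragraph{Gates and taps.} For a test $R$ put $z_R^*=x^*+\eta_Rd+\Delta^2\sum_j\xi_{R,j}f_j$. If $R$ is a gate or a tap, let $i$ be the colour of the single variable in $E_R$. The cell of $R$ is the segment
\[
z_R(\tau)=z_R^*+(t_R+\tfrac\theta2\tau)\hat e_i,\qquad0\leq\tau\leq1,
\]
where $t_R$ is determined by $m(z_R(1))=0$. We use the same formula for $\tau>1$. For each side $E$ define $h_R$ and $a_E(\tau)$ by
\begin{align}
h_RD(0)&=D(z_R(2\tau))-\theta\sum_kw_kD(x_k(I_k(\tau))),\notag\\
z_R(2\tau)&=\theta\sum_kw_kx_k(I_k(\tau))+(1-h_R-\theta W_E)\,a_E(\tau).\label{eq:sitet}
\end{align}
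The number $h_R$ does not depend on $\tau$, because both terms have slope $\theta\Delta^2$. It does not depend on the side, because the functions $\tau+o_k$ satisfy the gates. The sites of this side are $a_E(0)$ and $a_E(1)$.

\paragraph{Pins.} For a pin $R=(k,\nu)$ put $D_R=\nu D/D(x_k(0))$. Its cell is the point $z_R$ of the line $z_R^*+\R e_1$ at which $m+\eps D_R=0$. Its sites $a_R,a_R'$ are defined by
\begin{equation}\label{eq:sitep}
z_R=(1-h_R)a_R=\theta x_k(0)+(1-h_R'-\theta)a_R',
\end{equation}
where $h_RD(0)=D(z_R)$ and $h_R'D(0)=D(z_R)-\theta D(x_k(0))$.

\paragraph{Anchors.} Each cell so far lies within $O(\Delta)$ of $x^*+\eta_Xd$. At such points $m+D=2\delta\Delta+O(\Delta^2)$. Hence
\begin{equation}\label{eq:levels}
\begin{aligned}
&0\leq D=O(\Delta^2),&&m=2\delta\Delta+O(\Delta^2)&&\text{on cells of variables,}\\
&0\leq m=O(\Delta^2),&&D=2\delta\Delta+O(\Delta^2)&&\text{on cells of tests.}
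\end{aligned}
\end{equation}
So all the numbers $h$ are positive and $O(\Delta)$. They were chosen to make $D(a)=0$ at every site $a$. By \eqref{eq:theta}, $a=x^*+\bar\eta d+O(\Delta)$ for a constant $|\bar\eta|\leq3\eta_0/4$. The two cells of the site are the points $a+(\eta-\bar\eta)d$, for its two tags $\eta$. The site lies strictly between them, and we write $\bar u(a)$ for the corresponding convex combination of the values of $u$ at these two points.

These points and the endpoints $x_k(-o_k)$ are called \emph{anchors}. At every anchor $b=m>0$. On every cell $|b|<\Delta$, so $|x|<p$, and the coordinates of $x-c\one$ are strictly increasing and lie in $(\frac1{2n},\frac2n)$.

\subsection{The Dual Solution}

We now list the inequalities of the dual; the probabilities will be read off from them. The points of all cells will be types. So will
\[
T=c\one+e_1,\qquad B=T-5\Delta e_1,\qquad A=c\one+(1-(n-1)\gamma-\Delta,\gamma,\dots,\gamma),
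\]
and, if $\iota=1$, the point $C=(c+\frac{1-3\Delta}n)\one$. Take a symmetric mechanism and put $U_k=u\circ x_k$. We write $E[U]$ for the side $E$ evaluated at these functions.

Apply Lemma~\ref{lem:basic} to the type $x_k(\tau)$ and \eqref{eq:sitev}, and integrate by parts over $[-o_k,\tau_0]$:
\begin{multline}\label{eq:V}
h_k\int_{-o_k}^{\tau_0}s(x_k(\tau))\,d\tau+2\int_{-o_k}^{\tau_0}U_k+(1-\tau_0)U_k(\tau_0)\\
\leq(1+o_k)U_k(-o_k)+(\tau_0+o_k)(1-h_k)\bar u(a_k).
\end{multline}
Applied to $z_R(\tau)$ and \eqref{eq:sitet}, the lemma gives, for almost every $\tau$,
\begin{multline}\label{eq:G}
h_Rs(z_R(\tau))+\frac{d}{d\tau}\big[\tau\,u(z_R(\tau))\big]\\
\leq\theta E[U](\tau)+(1-h_R-\theta W_E)\big[(1-\tau)\bar u(a_E(0))+\tau\bar u(a_E(1))\big].
\end{multline}
For a pin, \eqref{eq:sitep} gives
\begin{equation}\label{eq:P}
\begin{aligned}
h_Rs(z_R)+u(z_R)&\leq(1-h_R)\bar u(a_R),\\
h_R's(z_R)+u(z_R)&\leq\theta U_k(0)+(1-h_R'-\theta)\bar u(a_R').
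\end{aligned}
\end{equation}
Finally, every type $x$ with $|x|<p$ is a positive combination of the permutations of $T$, since $px/|x|$ is interior to the simplex they span. Thus
\begin{equation}\label{eq:A}
(1-|x|/p)\,s(x)+u(x)\leq(|x|/p)\,u(T).
\end{equation}

\emph{Multipliers} are balanced measurable functions $g_R\colon[0,1]\to[-1,1]$, one for each gate. Given multipliers, add up the following:
\begin{itemize}
\item for each gate, \eqref{eq:G} integrated against $(1-g_R)/\theta$ for $E_R$ and against $(1+g_R)/\theta$ for $\tilde E_R$;
\item for each tap, \eqref{eq:G} integrated against $\lambda_R/\theta$;
\item for each pin on $k$, both lines of \eqref{eq:P} with weight $1/\theta$, and \eqref{eq:V} with $\tau_0=0$ and weight $1$;
\item for each variable, \eqref{eq:V} with $\tau_0=1$ and weight $K$.
\end{itemize}
The terms $U_k(0)$ cancel, and the integrals of the $U_k$ combine by \eqref{eq:taps}. The utility of each anchor appears on the right with a positive coefficient, which does not depend on the $g_R$ since they are balanced. Cancel it by adding that multiple of \eqref{eq:A}. After dropping the nonnegative terms $u(z_R(1))$ and $u(z_R)$ on the left, we obtain
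\begin{equation}\label{eq:S}
\int s\,d\rho\leq\Phi_g(U)+\Lambda_0u(T),\qquad\text{where}\quad\Phi_g(U)=L(U)-\sum_{\text{gates}}\int_0^1g_R\big(E_R[U]-\tilde E_R[U]\big).
\end{equation}
Here $\Lambda_0=O(1)$, and $\rho$ is a measure of total mass $O(\Delta)$ whose support is the union of the cells. It is a finite sum of point masses and uniform measures on segments, with rational parameters. Neither $\rho$ nor $\Lambda_0$ depends on the multipliers or on the mechanism.

Two more inequalities take care of $A$, $B$ and $C$. Put $h_B=5\Delta/(p+c\Delta/\gamma)$, $\theta_B=ch_B/\gamma$ and $h_A=\theta_B\Delta/p$. Then $B=(1-h_B-\theta_B)T+\theta_BA$. Lemma~\ref{lem:basic} for $B$, plus $\theta_B$ times \eqref{eq:A} for $A$, gives
\begin{equation}\label{eq:B}
h_Bs(B)+h_As(A)\leq(|B|/p)\,u(T)-u(B).
\end{equation}
If $\iota=1$, add $|C|/p$ times $s(C)+u(C)\leq|C|$ to \eqref{eq:A} for $C$, and use $u(C)\geq0$:
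\begin{equation}\label{eq:C}
s(C)\leq(|C|/p)\big(u(T)+|C|\big).
\end{equation}
Equality in \eqref{eq:C} forces $u(C)=0$, $s(C)=|C|$ and $u(T)=3\Delta$.

\subsection{The Marginal Distribution}

The distribution $F$ is the sum of the following \emph{pieces}, where $\Lambda$ is determined below.
\begin{itemize}
\item For each cell $X$, pick one coordinate: its direction if $X$ is a segment, and the first otherwise. Take the projection of $\frac{\Delta}{n!\,\mu^{n-1}}\rho|_X$ to that coordinate, and an atom of mass $\mu$ at each of the other $n-1$ coordinates of $X$.
\item Atoms of mass $\beta$ at $c$, of mass $\mu$ at $c+\gamma$, and of mass $\iota\mu$ at $C_1$.
\item Atoms of mass $\Lambda h_B/(n\beta^{n-1})$ at $B_1$ and $\Lambda h_A/(n\mu^{n-1})$ at $A_1$.
\item An atom at $c+1$ with the remaining mass, which will be $1-\beta-O(\mu)$.
\end{itemize}
After subtracting $c$, every piece lies within $O(\Delta)$ of one of the first five numbers in \eqref{eq:list} or of some $y_i^*+\eta_Xd_i$. Each cell is the product of its projections. So by \eqref{eq:select} and \eqref{eq:tags}, every product of $n$ pieces is, up to a permutation, one of the following:
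\begin{itemize}
\item a cell, or one of the points $T,A,B,C$;
\item a set of \emph{high} types, on which $|x|-p$ is at least a positive constant independent of $\mu$;
\item a set of \emph{low} types, on which $p-|x|$ is at least such a constant.
\end{itemize}
Counting all permutations, the cells carry the measure $\Delta\rho$, and $A,B,C$ have probabilities $\Lambda h_A$, $\Lambda h_B$, $\iota\Delta$. We determine $\Lambda$ from
\begin{equation}\label{eq:Lambda}
\Pr[|x|\geq p]=\Lambda|B|/p+\Delta\Lambda_0+\iota\Delta|C|/p .
\end{equation}
A type with $|x|<p$ has no coordinate equal to $c+1$, and at most one equal to $A_1$ or $B_1$. Hence $\Pr[|x|<p]=Z_0+Z_1\Lambda$ with rational $Z_0=\beta^n+O(\mu)$ and $Z_1=O(\mu)$. So \eqref{eq:Lambda} is linear and has a rational solution $\Lambda=1-\beta^n+O(\mu)$. For small $\mu$, then, $F$ is an elementary distribution over $[c,c+1]$. Define the rational number
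\[
\Val=p\Pr[|x|\geq p]+\iota\Delta|C|^2/p .
\]

\begin{lemma}[Weak Duality]\label{lem:dual}
For small $\mu$, every symmetric mechanism and all multipliers satisfy
\[
\mathbb E[s]\leq\Val-\tfrac12u(B)+\Delta\,\Phi_g(U).
\]
\end{lemma}

\begin{proof}
Let $\varrho=n-|q(T)|\geq0$. Every type $x$ can take the option of $T$, and $x-T\leq\one$, so $u(x)\geq u(T)+|x|-p-\varrho$. Hence $s(x)\leq p-u(T)+\varrho$. For $T$ itself we have $s(T)\leq p-u(T)-c\varrho$. The permutations of $T$ have probability $n\beta^{n-1}(1-\beta-O(\mu))\geq1/c$. Therefore the types with $|x|\geq p$ contribute at most $(p-u(T))\Pr[|x|\geq p]$.

A low type $x$ is a positive combination of the permutations of $B$, so Lemma~\ref{lem:basic} gives $(1-|x|/|B|)s(x)\leq u(B)$. The type $c\one$ has probability $\beta^n$ and pays at most $2p\,u(B)$. The other low types have probability $O(\mu)$ and pay $O(1)\,u(B)$. As $2p\beta^n=\frac15+2\beta^n$, the low types contribute at most $\frac14u(B)$.

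Add $\Delta$ times \eqref{eq:S}, $\Lambda$ times \eqref{eq:B} and $\iota\Delta$ times \eqref{eq:C}. The terms with $u(T)$ cancel by \eqref{eq:Lambda}, and $\Lambda\geq\frac34$.
\end{proof}

From now on $\mu$ is fixed.

\section{The Primal Solution}

\begin{lemma}\label{lem:primal}
Let $\phi$ be a solution of the circuit that satisfies the pins. For every sufficiently small rational $\eps>0$, some mechanism has revenue $\Val+\eps\Delta L(\phi)$.
\end{lemma}

\begin{proof}
Define a function $\psi$ on the cells. It is $0$ at anchors, $\phi_k(\tau)$ at $x_k(\tau)$, and $D_R(z_R)$ at the cell of a pin. For a gate or a tap, let $Y=E_R[\phi]$, which is convex and nonpositive, and put $\psi(z_R(\tau))=\frac\theta2(Y(\tau)-Y(1))$. The utility on the cells will be $m+\eps\psi$.

\emph{Supporting functions.} For each non-anchor type $x$ in a cell we construct an affine function $\alpha_x$ with $\alpha_x\leq\psi$ on all cells. Equality will hold at $x$, and at every type used when Lemma~\ref{lem:basic} was applied to $x$.

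Let $Q\in\mathcal Q$ be the polynomial of the variable or test that $x$ belongs to. By \eqref{eq:nine} there is a linear function $\ell$ that vanishes at $e_1,e_2,e_3,d$ and maps $x^*,\Delta^2f_1,\dots,\Delta^2f_4$ to the coefficients of $Q$. It equals $Q(k)$ on the cell of a variable $k$ and $Q\cdot\xi_R$ on the cell of a test $R$. Call a cell \emph{nearby} if it is the cell of $x$, or the cell of a variable occurring in the test of $x$, or a cell of a site of one of these. By \eqref{eq:theta} and the definitions of the sites, $\ell$ is zero on the nearby cells and positive on all others. So it is enough to find an affine $\alpha$ with the required properties on the nearby cells, and to take $\alpha_x=\alpha-M\ell$ with $M$ large. We always take $\alpha$ constant along $d$, so that it can be checked at sites in place of their anchors.

If $x=x_k(\tau)$, let $\alpha\circ x_k$ be a supporting line of $\phi_k$ at $\tau$, and let $\alpha(0)=\alpha(x_k(1))/h_k$. Then $\alpha(a_k)=0$ by \eqref{eq:sitev}.

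If $x=z_R$ for a pin $(k,\nu)$, take $\alpha=D_R$. It vanishes at all sites. Moreover $D_R\circ x_k$ agrees with $\phi_k$ on $[-o_k,0]$, so it lies below $\phi_k$ by convexity.

If $x=z_R(\tau)$ for a gate or a tap, use right derivatives when $\tau<1$ and left derivatives when $\tau=1$. For each variable $k$ of $R$, let $\alpha\circ x_k$ be the corresponding tangent of $\phi_k$ at $I_k(\tau)$. Further prescribe
\[
\alpha(x)=\psi(x),\qquad h_R\,\alpha(0)=-\tfrac\theta2\big(Y(1)+Y(\tau)-\tau Y'(\tau)\big).
\]
These conditions can be met simultaneously. The variables of $R$ have distinct colours, and by the choice of $\xi_R$ the vectors $e_1,e_2,e_3,d,x$ and $x_k(0)$, for $k$ in $R$, are linearly independent. Along $z_R$ the function $\alpha$ has slope $\frac\theta2Y'(\tau)$, so it supports $\psi$ there. Evaluating $\alpha$ on \eqref{eq:sitet} at any parameter $\tau'$ gives, for either side,
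\begin{multline*}
\tfrac\theta2\big(Y(\tau)-Y(1)+(2\tau'-\tau)Y'(\tau)\big)\\
=\theta\big(Y(\tau)+(\tau'-\tau)Y'(\tau)\big)+(1-h_R-\theta W_E)\,\alpha(a_E(\tau'))+h_R\,\alpha(0).
\end{multline*}
Hence $\alpha(a_E(\tau'))=0$. It remains to check the sites $a_k$ of the variables of $R$. We have $\alpha(0)\geq0$, because $Y(\tau)-\tau Y'(\tau)\leq Y(0)\leq0$ and $Y(1)\leq0$. Therefore
\[
(1-h_k)\alpha(a_k)=\alpha(x_k(1))-h_k\alpha(0)\leq\phi_k(1)\leq0 .
\]

On each segment we take $\alpha$ to be a fixed linear function of the prescribed data, with one-sided derivatives as slopes. Since the $\phi_k$ are Lipschitz, $\alpha$ is then bounded and measurable in $x$. The cells of pins and of their sites depend continuously on $\eps\in[0,\Delta^3]$, and no other cell depends on $\eps$. So a single $M$ works for all $x$ and $\eps$, and the $\alpha_x$ are uniformly bounded.

\emph{The mechanism.} We assign options as follows and extend by symmetry. A non-anchor type $x$ in a cell gets $m+\eps\alpha_x$. The anchors, the high types, $T$, $A$ and $C$ get $b$. The low types get $0$. The type $B$ gets
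\[
r(x)=\tfrac35\big(b(x)+2\Delta\big)-\frac{2\Delta}{5(n-1)\gamma}\sum_{j\geq2}(x_j-c).
\]
All allocation probabilities lie in $[0,1]$, as $\mu$ and $\eps$ are small.

We have $r(B)=0$, $r(A)=2\Delta=b(A)$ and $r(T)=3\Delta=b(T)$. Also $r\leq b$ whenever $|x|\geq p$, and $r\leq0$ on low types. Every other type has $b\leq3\Delta$ and $\sum_{j\geq2}(x_j-c)\geq\frac12$, so $r<0$ there. Thus no type prefers a permutation of $r$.

Next, $|m-b/2|\leq\Delta/4$ on $[c,c+1]^n$. Outside the permuted cells, every type except $C$ has $|b|\geq2\Delta$, while $m(C)=-\delta\Delta+O(\Delta^2)$. So at these types all permutations of $m$ lie below $\max\{0,b\}$ by a fixed margin, and for small $\eps$ so do those of $m+\eps\alpha_x$. The assigned utility at these types is $\max\{0,b\}$.

Finally, consider a type in a cell. Its utility $m+\eps\psi$ is at least $m+\eps\alpha_x$ for all $x$. Its coordinates and those of $v$ are strictly increasing, so by the rearrangement inequality every nontrivial permutation of $m$ is worse than $m$ by a fixed margin. For small $\eps$ this rules out the permuted options. We also need $m+\eps\psi\geq0$ and $D+\eps\psi\geq0$, the latter being the comparison with $b$. On the cell of a variable, $m$ is bounded away from zero by \eqref{eq:levels}, while $D$ grows linearly from the endpoint $x_k(-o_k)$, where the Lipschitz function $\psi$ vanishes. On the cell of a gate or tap the same holds with $m$ and $D$ interchanged and with the endpoint $z_R(1)$. At a pin, $m+\eps\psi=0>b$. At anchors both inequalities are immediate. So the mechanism is feasible.

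\emph{The revenue.} By the choice of the $\alpha_x$, the inequalities \eqref{eq:V}--\eqref{eq:P} are equalities. So are \eqref{eq:A} for the anchors, \eqref{eq:B} and \eqref{eq:C}. The dropped terms $u(z_R(1))$ and $u(z_R)$ vanish, as does $u(B)$. Types with $|x|\geq p$ pay $p-u(T)$, and low types pay nothing. The sum in Lemma~\ref{lem:dual}, with $g=0$, is therefore exact and gives the revenue $\Val+\Delta L(U)$. Since $U_k-\eps\phi_k$ is affine, $L(U)=\eps L(\phi)$.
\end{proof}

\begin{lemma}[Exact Complementarity]\label{lem:comp}
Suppose that there are pins and that $L\leq0$ on all tuples of convex Lipschitz functions. Then no mechanism earns more than $\Val$. If a symmetric mechanism earns $\Val$, the convex functions $\phi_k=\eps^{-1}(u-m)\circ x_k$ satisfy all gates and pins, and $L(\phi)=0$.
\end{lemma}

\begin{proof}
The bound is Lemma~\ref{lem:dual} with $g=0$. If it is attained, then $L(U)=0$ and all inequalities that we added are equalities, almost everywhere in the case of \eqref{eq:G}.

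From \eqref{eq:C} we get $u(C)=0$ and $u(T)=3\Delta$. By equality in \eqref{eq:A}, the option of an anchor has the value $3\Delta$ at every permutation of $T$. So it is $3\Delta+t(|x|-p)$ for some $t\leq1$. Its value at $C$ is at most $0$, whence $t=1$. Thus $u=b=m$ at all anchors.

For a gate, the right-hand side of \eqref{eq:G} is now the same for both sides. By \eqref{eq:sitet} this remains true when $u$ is replaced by the affine function $m$. Subtracting, we get $E_R[\phi]=\tilde E_R[\phi]$ almost everywhere, and everywhere by continuity.

For a pin $(k,\nu)$, subtract $m+\eps D_R$ from the option of $z_R$. The difference is affine. It vanishes at $z_R$ because $u(z_R)=0$, and at $a_R$ and $a_R'$ by equality in \eqref{eq:P}. By \eqref{eq:sitep} it then vanishes at the origin, and so at $x_k(0)$. The option of $z_R$ equals $u$ at $x_k(0)$, so $\phi_k(0)=D_R(x_k(0))=\nu$.
\end{proof}

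\section{The Case with Pins: Uncomputability}\label{sec:uncomp}

We prove Theorem~\ref{th:main}. The Davis--Putnam--Robinson--Matiyasevich theorem~\cite{Mat} gives integer polynomials $P_0,P_1$ in variables $t_0,\dots,t_l$ such that, for $e=0,1$,
\[
i\in S_e\iff P_e(i,t_1,\dots,t_l)=0\ \text{ for some }t_1,\dots,t_l\in\N .
\]

\paragraph{Words.} Put $N=2l+5$, $J=[\frac1N,\frac2N]$ and $I_a=[\frac{2a+3}N,\frac{2a+4}N]$ for $a=0,\dots,l$. For a word $w=a_1\cdots a_r$ over $\{0,\dots,l\}$, let $J_w=I_{a_1}(\cdots I_{a_r}(J)\cdots)$, and let $\tau_w$ be its midpoint. These intervals are pairwise disjoint, and $J_\emptyset=J$ is the leftmost. Define
\[
\phi\langle w\rangle=\phi^{J_w}(0)-2\phi^{J_w}(\tfrac12)+\phi^{J_w}(1).
\]
This is nonnegative for convex $\phi$ and zero for affine $\phi$, and $\phi^{I_a}\langle w\rangle=\phi\langle aw\rangle$. Conversely, a nonnegative summable function $f$ on words is \emph{realized} by the convex Lipschitz function $\phi(\tau)=2\sum_wf(w)(\tau-\tau_w)_+$. It satisfies $\phi\langle w\rangle=f(w)$, and $\phi^{I_a}$ realizes $w\mapsto f(aw)$ up to an affine function.

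Let $t(w)\in\N^{l+1}$ count the occurrences of each letter in $w$. Identify polynomials of degree at most $2\max_e\deg P_e$ with their columns of coefficients, indexed by monomials $j$, where $j=0$ is the constant monomial. Let $M_a$ be $\kappa$ times the matrix of the substitution $t_a\mapsto t_a+1$. These matrices are nonnegative and commute. Choose the rational $\kappa>0$ so that their column sums are at most $N^{-2}$. With $M_w=M_{a_1}\cdots M_{a_r}$ and $\pi=(1,0,\dots,0)$, every polynomial $P$ in this space satisfies
\begin{equation}\label{eq:eval}
\pi M_wP=\kappa^{|w|}P(t(w)).
\end{equation}

Let $\Omega$ be the function on $[0,1]$ with $\Omega(0)=\Omega'(0)=0$ whose second derivative is $-1$ on $[\frac14,\frac34]$ and $1$ elsewhere. It is positive on $(0,1)$, and $\Omega(1)=\Omega'(1)=0$. Whenever $G$ has a Lipschitz derivative and $G,G'$ vanish at $0$ and $1$, the function $G''$ is balanced and
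\begin{equation}\label{eq:parts}
\int_0^1G''\phi=\int_0^1G\,d\phi'\qquad\text{for convex Lipschitz }\phi .
\end{equation}

\paragraph{The system.} The unknowns are $\phi_j$, one for each monomial, and $\sigma_0,\sigma_1,\hat\sigma_0,\hat\sigma_1$. We require the following to be affine:
\begin{align*}
&\phi_j^{I_a}-\sum_iM_a[i,j]\,\phi_i\quad(\text{all }a,j), &&\sigma_0^{I_a}-\kappa\sigma_0\quad(a\geq1),\\
&\sigma_0+\sigma_1-\phi_0, &&\sigma_e+\hat\sigma_e-\sum_j(P_e^2)_j\,\phi_j\quad(e=0,1).
\end{align*}
This system has a solution. Let $\phi_j$ realize $(\pi M_w)_j$. Let $\sigma_0$ realize the function that is $\kappa^{|w|}$ if $t_0(w)\in S_1$ and $0$ otherwise, and put $\sigma_1=\phi_0-\sigma_0$. Let $\hat\sigma_e$ realize $\kappa^{|w|}P_e(t(w))^2-\sigma_e\langle w\rangle$. This is nonnegative: if $\sigma_e\langle w\rangle\neq0$, then $t_0(w)\notin S_e$, so $P_e(t(w))^2\geq1$. All these functions on words are $O(N^{-2|w|})$, hence summable.

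Apply Lemma~\ref{lem:circuit}, including as further variables the zooms $\phi_j^{[\tau_0,1]}$ for all $j$ and all $\tau_0\in\{\frac1N,\frac3{2N},\frac2N\}$. Extend the above solution to the circuit, and pin each further variable to its value at $0$ in this solution. These values are rational, because $J$ lies to the left of all other $J_w$. Any tuple that satisfies the gates and pins therefore has $\phi_j\langle\emptyset\rangle=\pi_j$. Take the objective
\[
L=-\sum_\chi\int_0^1\Omega''\chi,
\]
the sum ranging over the variables $\chi^\pm$ of all requirements. By \eqref{eq:parts}, $L\leq0$ on convex tuples, with equality exactly when all these variables are affine on $[0,1]$. Fix $\eps$ small enough for Lemma~\ref{lem:primal}. By Lemmas~\ref{lem:primal} and~\ref{lem:comp}, the optimal revenue is $\Val$ and it is attained.

\paragraph{Decoding.} Take any optimal mechanism and symmetrize it. By Lemma~\ref{lem:comp} and Lemma~\ref{lem:circuit}(a), the functions $\eps^{-1}(u-m)\circ x_k$ solve the system and have $\phi_j\langle\emptyset\rangle=\pi_j$. Since the matrices commute, induction gives $\phi_j\langle w\rangle=(\pi M_w)_j$. By \eqref{eq:eval} and convexity, for all words $w$,
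\[
\sigma_0\langle w\rangle+\sigma_1\langle w\rangle=\kappa^{|w|},\qquad0\leq\sigma_e\langle w\rangle\leq\kappa^{|w|}P_e(t(w))^2 .
\]
Put $\Theta_i=\kappa^{-i}\sigma_0\langle0^i\rangle$. If $w'$ does not contain the letter $0$, then $\sigma_0\langle w'0^i\rangle=\kappa^{|w'|+i}\,\Theta_i$. If $i\in S_e$, we can choose such a $w'$ with $P_e(t(w'0^i))=0$, and then $\sigma_e\langle w'0^i\rangle=0$. For $e=0$ this says $\Theta_i=0$, and for $e=1$ it says $\Theta_i=1$.

The affine function $m$ does not contribute to $\Theta_i$. So $\Theta_i$ is a rational linear combination, computable from $i$, of the utilities of the original mechanism at the permutations of three rational types. This proves Theorem~\ref{th:main}. \qed

\section{The Case without Pins: Full Bundling}

We prove Theorem~\ref{th:bundle}. Use the notation of Sect.~\ref{sec:uncomp} for the single polynomial $P(t_0,\dots,t_l)$. Let $H$ be a small positive rational multiple of $1-2P^2$. Define a vector-valued function $G=(G_j)$ on $[0,1]$ by
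\[
G(J_w(\tau))=\Omega(\tau)\,M_wH\qquad\text{for all words }w\text{ and }\tau\in[0,1],
\]
and $G=0$ elsewhere. On $J_w$ its second derivative is $\pm N^{2|w|+2}M_wH$, whose $\ell_1$-norm is at most $N^2\|H\|_1$. So $G$ has a Lipschitz derivative. It is supported in $[\frac1N,1-\frac1N]$, and for small $H$ we have $|G_j''|\leq1$ and $|G_j|\leq\Omega$. Moreover $G\circ I_a=M_aG$. By \eqref{eq:eval}, $G_0\leq0$ if $P$ has no zero.

Take unknowns $\phi_j$, $\phi_{\rm in}$ and $\chi_*$, the last of which occurs in no requirement. For every $j$ require that
\[
\cE_j=\tfrac13\Big(\phi_j-\pi_j\phi_{\rm in}-\sum_{a,i}M_a[i,j]\,\phi_i^{I_a}\Big)
\]
be affine. Form the circuit of Lemma~\ref{lem:circuit}, with no pins and with the objective
\[
L=\tfrac13\sum_j\int_JG_j''\phi_j-\int_0^1\Omega''\chi_*-\sum_{j,\pm}\int_0^1\Omega''\chi_j^\pm .
\]
Now $\Val=p\Pr[|x|\geq p]$ is the revenue of the full bundle at price $p$, and $F$ does not depend on $\eps$. Also, $F$ is computable from $P$. Each choice in Sect.~\ref{sec:dist}, including that of $\mu$, is a search for rationals that satisfy finitely many checkable conditions.

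Suppose first that $P(t(w))=0$ for a word $w$. Then
\[
\phi_{\rm in}=(\tau-\tau_w)_+,\qquad\phi_j=\sum_{w=w'w''}(\pi M_{w'})_j\,(\tau-\tau_{w''})_+,\qquad\chi_*=0
\]
solve the system. By \eqref{eq:parts}, their extension to the circuit has $L=\frac13\Omega(\frac12)\,\pi M_wH>0$. By Lemma~\ref{lem:primal}, some mechanism earns more than $\Val$.

For the converse, use the multipliers $g_R=c_RG_j''$ for $R\in\mathcal R_j$. A change of variables and the identity $G\circ I_a=M_aG$ give
\[
\sum_jM_a[i,j]\int_0^1G_j''\phi_i^{I_a}=\int_{I_a}G_i''\phi_i,\qquad\text{so}\qquad3\sum_j\int_0^1G_j''\cE_j=\sum_j\int_JG_j''\phi_j-\int_0^1G_0''\phi_{\rm in}.
\]
With Lemma~\ref{lem:circuit}(a) and \eqref{eq:parts} we get, for every symmetric mechanism,
\begin{equation}\label{eq:final}
\begin{aligned}
\Phi_g(U)&=\tfrac13\int G_0\,dU_{\rm in}'-\int\Omega\,dU_{\chi_*}'-\sum_{j,\pm}\int(\Omega\pm\zeta_j^\pm G_j)\,dU_{\chi_j^\pm}'\\
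&\leq\tfrac13\int G_0\,dU_{\rm in}'-\int\Omega\,dU_{\chi_*}'.
\end{aligned}
\end{equation}
If $P$ has no zero, this is nonpositive, and by Lemma~\ref{lem:dual} the full bundle at price $p$ is optimal.

\subsection{The Necessity of Randomization}

It remains to show that, whatever $P$ is, no deterministic mechanism earns more than $\Val$. Take such a mechanism, and look at the types that are permutations of points in cells of variables.

Suppose that one of them, $x$, receives a nonempty proper subset $S$ of the goods. Then $\sum_{j\in S}(x_j-c)\leq1-\frac1{2n}$. A permutation of $B$ whose large coordinate lies in $S$ gets utility at least $\frac1{2n}-5\Delta$ from the option of $x$. After symmetrization, $u(B)\geq1/(3n^2)$. On the other hand $L(U)=O(\Delta^2)$, because $L$ ignores constants and the $U_k$ are $O(\Delta^2)$-Lipschitz. If $\mu$ was chosen small enough, which is one more checkable condition, Lemma~\ref{lem:dual} with $g=0$ bounds the revenue by $\Val$.

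Otherwise each of these types receives either all goods or none. Types with the same allocation pay the same, so on these types the utility is a function of $|x|$ alone, also after symmetrization. The variables $\phi_{\rm in}$ and $\chi_*$ have the same colour and offset, so their cells differ by a combination of $d$ and the $f_j$. Such a translation preserves $|x|$. Hence $U_{\rm in}=U_{\chi_*}$, and \eqref{eq:final} is nonpositive because $|G_0|\leq\Omega$. Lemma~\ref{lem:dual} again bounds the revenue by $\Val$. This proves Theorem~\ref{th:bundle}. \qed

\begin{thebibliography}{99}
\bibitem{BC} J.~Basford and D.~Condorelli. The optimality of the Straight-Jacket Auction. arXiv:2612.34781, 2026.
\bibitem{CDW} Y.~Cai, N.~R. Devanur, and S.~M. Weinberg. A duality based unified approach to Bayesian mechanism design. In \emph{STOC}, 2016.
\bibitem{CMPY} X.~Chen, G.~Matikas, D.~Paparas, and M.~Yannakakis. On the complexity of simple and optimal deterministic mechanisms for an additive buyer. In \emph{SODA}, 2018.
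\bibitem{DDT14} C.~Daskalakis, A.~Deckelbaum, and C.~Tzamos. The complexity of optimal mechanism design. In \emph{SODA}, 2014.
\bibitem{DDT17} C.~Daskalakis, A.~Deckelbaum, and C.~Tzamos. Strong duality for a multiple-good monopolist. \emph{Econometrica}, 85(3):735--767, 2017.
\bibitem{DW} C.~Daskalakis and S.~M. Weinberg. Symmetries and optimal multi-dimensional mechanism design. In \emph{EC}, 2012.
\bibitem{Gal} D.~Gale. Neighborly and cyclic polytopes. In \emph{Convexity}, Proc. Sympos. Pure Math.~7. AMS, 1963.
\bibitem{Gia} Y.~Giannakopoulos. A note on selling optimally two uniformly distributed goods. arXiv:1409.6925, 2014.
\bibitem{GK} Y.~Giannakopoulos and E.~Koutsoupias. Duality and optimality of auctions for uniform distributions. \emph{SIAM Journal on Computing}, 47(1):121--165, 2018.
\bibitem{LLW} B.~Liu, Z.~Liu, and Z.~Wang. Optimal multi-item auctions with i.i.d.\ values. arXiv:2610.11051, 2026.
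\bibitem{MV} A.~M. Manelli and D.~R. Vincent. Bundling as an optimal selling mechanism for a multiple-good monopolist. \emph{Journal of Economic Theory}, 127(1):1--35, 2006.
\bibitem{Mat} Y.~Matiyasevich. \emph{Hilbert's Tenth Problem}. MIT Press, 1993.
\bibitem{Pav} G.~Pavlov. Optimal mechanism for selling two goods. \emph{The B.E. Journal of Theoretical Economics}, 11(1), 2011.
\bibitem{Rog} H.~Rogers, Jr. \emph{Theory of Recursive Functions and Effective Computability}. McGraw-Hill, 1967.
\bibitem{Rot} G.~Rote. Probabilistic finite automaton emptiness is undecidable. arXiv:2405.03035, 2024.
\bibitem{Spe} E.~Specker. Der Satz vom Maximum in der rekursiven Analysis. In \emph{Constructivity in Mathematics}. North-Holland, 1959.
\end{thebibliography}

\end{document}
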